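\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\alg}{\mathfrak{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\grev}{g_{\mathrm{rev}}}
\newcommand{\canary}{\textsc{Canary}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Conservative Exploration When Mistakes Are Irreversible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conservative learner must keep its cumulative reward above a fraction $1-\alpha$ of what a baseline policy would have earned. Existing guarantees rely on resets, or on a model in which every mistake can be undone. We ask what can be learned when the constraint must hold, in expectation and at all times, in \emph{every} Markov decision process with $S$ states and $A$ actions, including those with traps, and when the value of the baseline is unknown. If unseen states cannot be ruled out, a learner that controls one system obtains at most an $\alpha$ fraction of the possible improvement. A learner that controls $N$ copies of the system can do much more. When the baseline starts in a recurrent state, the best attainable gain as $N\to\infty$ is exactly the optimal gain among policies that remain able to return to that state with probability $1-\alpha$. We also determine how many copies are needed. Relative to the best reversible improvement of the baseline, the minimax loss of gain per system is $\Theta(\min\{1,S^2A/(\alpha N)\})$.
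\end{abstract}

\section{Introduction}

An operator who already has an acceptable policy will hand control to a learning algorithm only with some assurance that performance will not collapse. This assurance matters most when the damage would be permanent, as when a customer leaves or a machine breaks. In this paper we study how much can be learned under such an assurance when permanent damage is possible and is not announced to the learner.

In the offline setting, safe policy improvement uses logged data to produce a policy that is at least about as good as the baseline \citep{thomas2015,petrik2016,laroche2019}. In the online setting, \emph{conservative exploration} requires the cumulative reward to stay above a fraction $1-\alpha$ of the baseline's throughout learning. It was introduced for bandits \citep{wu2016,kazerouni2017}. For episodic Markov decision processes (MDPs), \citet{yang2022} give a general reduction with lower bounds, and \citet{xu2023} and \citet{li2023} study stricter per-episode constraints. In all these models a reset erases the consequences of a bad action.

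\citet{garcelon2020} formulated the problem for MDPs without resets. They pointed out the new difficulty: exploration may move the system to states from which the constraint can no longer be met. Their algorithm has regret $\widetilde O(\sqrt T)$ when the MDP is ergodic and the gain and bias of the baseline are known. The bound involves a worst-case diameter $\Upsilon$, and they asked whether ergodicity and $\Upsilon$ can be avoided. Under their assumptions, however, the learner knows in advance that the baseline recovers from any state at a bounded cost. The situation that motivates the constraint is excluded.

Irreversibility has been studied with other goals. Optimal regret bounds without resets are proved for weakly communicating MDPs \citep{jaksch2010,zamir2026}, and agents that explore enough to be asymptotically optimal in general environments end up destroyed or incapacitated \citep{cohen2021}. Positive results use a mentor \citep{plaut2025}, a damage signal \citep{castellano2021}, or a known transition graph \citep{kretinsky2018}. \citet{moldovan2012} proposed, in a Bayesian model, to \emph{define} safety as keeping the ability to return home with a prescribed probability. Their criterion involves neither rewards nor a baseline.

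We require the conservative condition in every finite MDP and give the learner no information about the value of the baseline. The learner may control $N$ independent copies of the system, as in concurrent RL \citep{silver2013,guo2015}. This is the natural model for a population of customers, patients or devices. No copy can be reset or paused. We prove three results.
\begin{itemize}[leftmargin=5mm,itemsep=1pt]
\item With one system, nothing beats tossing a coin at the start and abandoning the baseline with probability $\alpha$ (Thm.~\ref{thm:one}).
\item With many systems, the attainable gain is exactly the optimum under the return criterion of \citet{moldovan2012} at level $1-\alpha$ (Thm.~\ref{thm:limit}). Every conservative learner obeys that criterion, and a large population loses nothing more.
\item Over all MDPs, the minimax loss of gain per system relative to the best reversible improvement is of order $\min\{1,S^2A/(\alpha N)\}$ (Thm.~\ref{thm:size}). The critical population size is therefore governed by the number $S^2A$ of possible transitions, which exceeds the number $SA$ of actions to be tried.
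\end{itemize}
To our knowledge, these are the first conservative learning guarantees without resets that need no structural assumption on the MDP. Sec.~\ref{sec:results} states the results precisely. Sec.~\ref{sec:algorithm} develops a general way to leave the baseline safely and uses it to build the minimax algorithm. App.~\ref{app:limit} gives the algorithm for the large-population limit, and App.~\ref{app:lower} proves the lower bound on the population size.

\section{Preliminaries}

An MDP $M$ has a finite state set $\calS$ and a finite action set $\calA$, of sizes $S$ and $A$. Playing the pair $(s,a)$ produces an \emph{outcome}: a reward in $[0,1]$ with mean $r(s,a)$ and a next state with law $p(\cdot|s,a)$. We fix an initial state $s_1$ and a stationary, possibly randomized, baseline $\pi_b$. Let $V_n(s)$ be the expected reward of $n$ baseline steps from $s$, with $V_n=0$ for $n\le0$. We write $g_b$ and $g^\star$ for the baseline gain and the optimal gain from $s_1$.

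\paragraph{End components.}
An \emph{edge} of $M$ is a triple $(s,a,s')$ with $p(s'|s,a)>0$. Let $G$ be any set of triples that gives each pair at least one successor. An \emph{end component} of $G$ is a nonempty set $E$ of pairs, with state set $\calS(E)$, such that all $G$-successors of its pairs lie in $\calS(E)$ and its pairs strongly connect $\calS(E)$. The maximal end components (MECs) have disjoint state sets. A \emph{class} of $G$ is a bottom strongly connected component of the graph formed by the pairs with $\pi_b(a|s)>0$. Each class $C$, with its baseline pairs, lies in a MEC $E(C)$. We call these objects \emph{true} when $G$ is the edge set of $M$. The true classes are the recurrent classes of the baseline. We use two standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=11mm,itemsep=1pt]
\item A true end component $E$ is a communicating MDP. It has an optimal gain $g(E)$ and a bias $h$ with $g(E)+h(s)=\max_{a:(s,a)\in E}\{r(s,a)+p(\cdot|s,a)^{\mathsf T}h\}$, and its optimal $n$-step reward is $ng(E)+O(1)$. On a true class $C$, we have $V_n=ng_b(C)+O(1)$ for a constant $g_b(C)$ \citep[Ch.~8--9]{puterman1994}.
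\item Under any policy, the pairs played infinitely often almost surely form a true end component \citep{dealfaro1997}.
\end{enumerate}

\paragraph{Exploration with $N$ systems.}
A learner $\alg$ knows $\calS,\calA,s_1,\pi_b,N$ and a level $\alpha\in(0,1)$. All $N$ systems start at $s_1$. At each step the learner sees the whole past and chooses an action for every system, and the outcomes are drawn independently. Define
\[
J_t=\frac1N\,\E\sum_{i=1}^N\sum_{u=1}^t r_{i,u},\qquad
\underline g(\alg,M)=\liminf_{t\to\infty}\frac{J_t}{t},\qquad
\overline g(\alg,M)=\limsup_{t\to\infty}\frac{J_t}{t}.
\]
\begin{definition}
A learner is \emph{$\alpha$-conservative} if, in every MDP on $(\calS,\calA)$,
\begin{equation}\label{eq:cons}
J_t\ge(1-\alpha)V_t(s_1)\qquad\text{for all }t\ge1 .
\end{equation}
\end{definition}
For $N=1$ this is the condition in expectation of \citet[Eq.~6]{garcelon2020}. They set it aside, in favor of a conditional version, because its left side cannot be estimated from one run. We enforce it without estimating it, with no additive slack and no failure probability.

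Suppose that the outcome laws of two MDPs differ by at most $q$ in total variation. Then the laws of the first $t$ steps differ by at most $Nqt$. We refer to this fact as \emph{continuity}. Since ergodic MDPs are dense, a learner that satisfies \eqref{eq:cons} in all ergodic MDPs is already $\alpha$-conservative. Assuming ergodicity without a quantitative bound thus does not weaken the requirement.

\section{Conservative Exploration without Recoverability}\label{sec:results}

We say that $M$ has \emph{spare states} if at least two states, denoted $\oplus$ and $\ominus$, are unreachable from $s_1$ under every policy. Any MDP can be padded in this way. The effect is that the learner can never be sure that it has seen every reachable state. In the proofs below we make $\oplus$ and $\ominus$ absorbing, with rewards $1$ and $0$, and add rare transitions to them. This is a variant of the classical heaven-and-hell example \citep{hutter2005}.

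\paragraph{One system.}
The simplest conservative learner follows $\pi_b$ forever with probability $1-\alpha$, and otherwise runs an unconstrained algorithm. If the reachable part of $M$ is communicating, the algorithm of \citet{fruit2018} gives this learner the gain $g_b+\alpha(g^\star-g_b)$. No learner does better.

\begin{theorem}\label{thm:one}
Let $N=1$ and let $M$ have spare states. Every $\alpha$-conservative learner satisfies $\underline g(\alg,M)\le g_b+\alpha(g^\star-g_b)$.
\end{theorem}
\begin{proof}
For $\gamma\in(0,1)$, let $d(e)=(1-\gamma)\sum_t\gamma^{t-1}\Prob((s_t,a_t)=e)$ be the occupancy measure of the learner in $M$, and let $d_b$ be that of the baseline. Fix a reachable pair $e$ and modify $M$ as follows. After each step from a reachable state, with probability $1-\gamma$, the system moves to $\oplus$ if it played $e$ and to $\ominus$ otherwise. In this MDP the learner has gain $d(e)$ and the baseline has gain $d_b(e)$. Hence $d\ge(1-\alpha)d_b$.

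The vector $(d-(1-\alpha)d_b)/\alpha$ is nonnegative and satisfies the discounted flow equations, so it is the occupancy measure of a policy \citep[Sec.~6.9]{puterman1994}. Thus $\langle d,r\rangle\le(1-\alpha)\langle d_b,r\rangle+\alpha\max_\pi\langle d_\pi,r\rangle$. As $\gamma\to1$, the right side tends to $(1-\alpha)g_b+\alpha g^\star$, and the lower limit of the left side is at least $\underline g$.
\end{proof}

A similar argument shows that one system cannot avoid the worst-case diameter $\Upsilon$, the largest expected hitting time under any deterministic stationary policy, when the baseline's bias is not given. Take two states $s_1,z$ and let $\pi_b$ play action $0$. At $s_1$ the reward is $1/2$, action $0$ leads to $z$ with probability $1/\Upsilon$, and action $1$ leads there surely. At $z$ the reward is $1$ and the system returns with probability $1/2$. This MDP is ergodic, has diameter $2$, and has $g^\star=5/6$. In a second MDP, action $0$ never leaves $s_1$ and $z$ is absorbing with reward $0$. There, \eqref{eq:cons} allows action $1$ ever to be played with probability at most $\alpha$. In the first MDP the learner therefore leaves $s_1$ within $T$ steps with probability at most $\alpha+T/\Upsilon$. For $\alpha\le1/4$ and $T\le\Upsilon/4$, its regret $Tg^\star-J_T$ is at least $T/12$.

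\paragraph{A large population.}
Let $\varphi(s)$ be the largest probability with which any policy reaches $s_1$ from $s$, with $\varphi(s_1)=1$. We have $p(\cdot|s,a)^{\mathsf T}\varphi\le\varphi(s)$ for every pair, and $\varphi$ is constant on each true MEC. Define
\begin{equation}\label{eq:galpha}
g_\alpha(M)=\sup\Big\{\limsup_{t\to\infty}\frac1t\,\E^\pi\sum_{u=1}^t r_u\ :\ \E^\pi\varphi(s_t)\ge1-\alpha\ \text{ for all }t\Big\},
\end{equation}
where $\pi$ ranges over all randomized history-dependent policies for one system. The constraint is the return criterion of \citet{moldovan2012} for a known MDP, imposed at all times.

\begin{theorem}\label{thm:limit}
Consider MDPs in which $s_1$ is recurrent under $\pi_b$.
\begin{enumerate}[label=(\alph*),leftmargin=8mm,itemsep=1pt]
\item If $M$ has spare states, then for every $N$, every $\alpha$-conservative learner satisfies $\frac1N\sum_i\E\varphi(s_{i,t})\ge1-\alpha$ for all $t$. In particular, $\overline g(\alg,M)\le g_\alpha(M)$.
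\item There are $\alpha$-conservative learners $(\alg_N)_{N\ge1}$ such that, for every such $M$,
\[
\liminf_{N\to\infty}\ \inf_{T\ge(\ln N)^3}\ \frac{J_T}{T}\ \ge\ g_\alpha(M).
\]
\end{enumerate}
\end{theorem}
The learners in (b) satisfy \eqref{eq:cons} in every MDP, whether or not $s_1$ is recurrent. We prove (b) in App.~\ref{app:limit}.

\begin{proof}[Proof of (a)]
Let $C$ be the true class of $s_1$. Modify $M$ so that, with probability $q$, each step from $s_1$ leads to $\oplus$ and each step from a reachable state outside $C$ leads to $\ominus$. The baseline now has gain $1$. Set $\varphi(\oplus)=1$ and $\varphi(\ominus)=0$. Since $\varphi=1$ on $C$ and $\varphi$ is superharmonic outside $C$, a system at state $s$ at time $t$ visits $C\cup\{\oplus\}$ from then on with probability at most $\varphi(s)$. Otherwise it almost surely ends in $\ominus$. So \eqref{eq:cons} gives $1-\alpha\le\frac1N\sum_i\E\varphi(s_{i,t})$ in the modified MDP. Let $q\to0$ and use continuity. Finally, the trajectory of a uniformly chosen system is generated by a policy that is feasible in \eqref{eq:galpha}.
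\end{proof}

\paragraph{The size of the population.}
Thm.~\ref{thm:limit} fixes $M$ and lets $N$ grow. For a guarantee that is uniform over all MDPs, we use the benchmark
\[
\grev(M)=\sum_{\text{true classes }C}\Prob(\text{the baseline is absorbed in }C)\;g(E(C)).
\]
This is the gain obtained by following the baseline into a recurrent class and then acting optimally without making any irreversible move. It equals $g^\star$ in every weakly communicating MDP. When $s_1$ is recurrent, $g_\alpha$ decreases to $\grev$ as $\alpha\to0$ (App.~\ref{app:limit}). Under the conditions of Thm.~\ref{thm:limit}(a), no larger benchmark can therefore be reached at every level $\alpha$.

\begin{theorem}\label{thm:size}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=8mm,itemsep=1pt]
\item For all $S,A,N,\alpha$ and $\pi_b$, the learner \canary{} of Sec.~\ref{sec:canary} is $\alpha$-conservative, and in every MDP
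\[
\underline g(\canary,M)\ \ge\ \grev(M)-\frac{100\,S^2A}{\alpha N}.
\]
\item Let $S\ge14$, $A\ge2$, $\alpha\le1/4$, and let $\pi_b$ always play the same action. For every $N$ and every $\alpha$-conservative learner there is an MDP with
\[
\overline g(\alg,M)\ \le\ \grev(M)-\frac1{16}\min\Big\{1,\frac{S^2A}{1440\,\alpha N}\Big\}.
\]
\end{enumerate}
\end{theorem}
By (a), the regret of the whole population is $N(T\grev-J_T)\le 100S^2AT/\alpha+o(T)$. The leading term involves no diameter, bias span or minimal transition probability, and it does not grow with $N$. In the proof of (b) the baseline trajectory has the same law in all instances, so knowing the baseline's performance from $s_1$ would not help.

\section{Conservative Deployments}\label{sec:algorithm}

A system that leaves the baseline runs two risks that no amount of data excludes. It may take a rare transition into a trap. It may also miss a rare transition that would have taken the baseline somewhere much better. We handle the first by recalling all systems as soon as anything unexpected happens. We handle the second by keeping a few systems on the baseline. Both algorithms use the following scheme, with parameters $\varepsilon,\delta\in(0,1)$ and $K=\lceil5S/\varepsilon\rceil$.

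\paragraph{Accounts.}
The learner keeps $N$ \emph{accounts}, each served by one system. An account has a \emph{bookmark}, initially $s_1$. It \emph{reads} in a step if its system stands at the bookmark and plays $\pi_b$. The reward is then credited to the account, and the next state becomes the bookmark. The steps read by an account form an initial piece of a baseline trajectory, which we call its \emph{tape}. (\citet{xu2023} also resume an interrupted trajectory at a stored state, in the episodic setting.) Open accounts read in every step unless a deployment interrupts them. An account may be \emph{closed} permanently. Its system then becomes a \emph{scout}, which explores, or is idle and plays $\pi_b$.

\paragraph{Observed graph and confidence set.}
The set $G$ contains all loops $(s,a,s)$ and all transitions observed so far on any system. The loops make an untried pair look like an end component, and they have no other effect on classes or end components. A transition outside $G$ is a \emph{new edge}. There are at most $S^2A-SA$ new edges in the entire run.

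Numerical estimates use the outcomes of scouts only. The confidence set $\calM$ contains the MDPs in which, for each pair with $n\ge1$ scout samples, the mean reward and every transition probability are within $\sqrt{\ln(4SA(S+1)n^2/\delta)/(2n)}$ of their empirical values.

For the analysis we draw the $N$ tapes in advance. For each pair we also draw an i.i.d.\ list of outcomes, which the scouts consume in order. All other outcomes are drawn afresh, and all these sources are independent. Let $\calE$ be the event that the bounds above hold for $M$ on every prefix of every list. By Hoeffding's inequality, $\Prob(\calE)\ge1-\delta$, and on $\calE$ we always have $M\in\calM$. The event $\calE$ is independent of the tapes. This matters because most of $V_t(s_1)$ may come from tapes of very small probability.

\paragraph{Deployments.}
A \emph{deployment} is announced after some step $\tau$, with a block length $\ell\le\tau$ and a list of disjoint groups. A group consists of a class $C$ of $G$ and two disjoint sets of open accounts with bookmarks in $C$: a \emph{crew} and $m$ \emph{holdouts}. Deployments do not overlap in time, and the holdouts read throughout. There are four stages, and no account is closed in the first three.
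\begin{enumerate}[leftmargin=7mm,itemsep=1pt]
\item \emph{Notice.} All open accounts keep reading through step $K\tau$. A new edge cancels the deployment.
\item \emph{Transfer.} The crews stop reading, and their systems move for at most $\ell$ steps.
\item \emph{Work.} Each crew system repeats a fixed $\ell$-step Markov policy in consecutive \emph{blocks}. The rewards of a crew are credited in equal shares to its accounts. The stage ends at the first step in which any system traverses a new edge. Until then, no system's actions depend on the outcomes of a crew system other than itself. This stage may be skipped, and it must be skipped if a new edge has appeared since the announcement.
\item \emph{Recall.} The accounts of each crew are reassigned to its systems by a uniformly random permutation. Each system has at most $\ell$ steps to reach the bookmark of its account. The account resumes reading on arrival, and is closed otherwise.
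\end{enumerate}
We will need one simple estimate. Suppose that $n$ crew systems each traverse a new edge with probability at most $\eta$ per work step. Let $X$ of them do so in the step that ends the work stage, with $X=0$ if it never ends. Then
\begin{equation}\label{eq:simul}
\E(X-1)_+\le n\eta .
\end{equation}
Indeed, condition on that step and on the lowest-numbered of these systems that traverses a new edge. Each remaining system still does so with probability at most $\eta$.

\subsection{Algorithmic Conservative Condition}\label{sec:condition}

We now give conditions that involve only $\ell$ steps, and so can be checked on $\calM$, but that imply \eqref{eq:cons} at all horizons. Let $E$ be an end component of $G$. An $\ell$-step policy \emph{stays in $E$} if it plays only pairs of $E$ at states of $\calS(E)$. It \emph{earns $u$ on $E$} if it stays in $E$ and, from every state of $\calS(E)$,
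\[
\E[\text{reward in $\ell$ steps}]-\ell\,\Prob(\text{a new edge in $\ell$ steps})\ \ge\ u\ell .
\]
\begin{definition}
A work stage is \emph{sound} if for every group there are numbers $v\ge0$, $\Delta>0$, and $u_j\ge0$ for each crew system $j$, such that the following hold in $M$.
\begin{enumerate}[label=(S\arabic*),leftmargin=11mm,itemsep=1pt]
\item For all $x,y\in C$, we have $V_\ell(x)\le v\ell$, and the baseline started at $x$ visits $y$ within $\ell$ steps with probability at least $1/2$.
\item If $u_j>0$, system $j$ starts work in an end component of $G$ on which its policy earns $u_j$. The average of $u_j$ over the crew is at least $v+\Delta$.
\item $m\ge8S/(\varepsilon\Delta)$.
\end{enumerate}
\end{definition}

A deployment delays a tape. The next lemma bounds the \emph{relative} cost of a delay in any Markov chain. \citet{li2021} proved a related bound, with a factor $\exp(O(S\log S))$, for multiplying the horizon by a constant. We need a factor close to one for small delays.

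\begin{lemma}\label{lem:delay}
For every state $x$ and all integers $n\ge1$ and $d\ge0$, we have $V_{n-d}(x)\ge(1-Sd/n)\,V_n(x)$.
\end{lemma}
\begin{proof}
Let $P$ be the transition matrix of the baseline. Let $f_a(z)$ be the probability that the chain started at $x$ first visits $z$ after exactly $a\ge0$ steps, so that $P^j(x,z)\le\sum_{a\le j}f_a(z)$. Then
\[
nP^{n-1}(x,y)=\sum_z\sum_{j=0}^{n-1}P^j(x,z)P^{n-1-j}(z,y)
\le\sum_z\sum_{a+b\le n-1}f_a(z)P^b(z,y)
\le S\sum_{k=0}^{n-1}P^k(x,y).
\]
The last step uses $\sum_{a+b=k}f_a(z)P^b(z,y)\le P^k(x,y)$. Multiplying by the mean baseline reward at $y$ and summing gives $n(V_n-V_{n-1})\le SV_n$, which is the case $d=1$. The claim is trivial if $d=0$ or $Sd\ge n$. Otherwise it follows by induction on $d$, because $(1-\frac S{n-d+1})(1-\frac{S(d-1)}n)\ge1-\frac{Sd}n$ and both factors are nonnegative.
\end{proof}

\begin{lemma}\label{lem:safe}
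Condition on the scouts' lists. Suppose that every work stage is sound, and that account $i$ is ever closed with conditional probability at most $\theta$ given its tape. Then, for every $t$, the expected reward credited to account $i$ in the first $t$ steps is at least $(1-2\varepsilon-\theta)V_t(s_1)$.
\end{lemma}
\begin{proof}
Let $R(k)$ be the reward in the first $k$ steps of the tape. Put $t_0=\lfloor t/K\rfloor$ and $t'=t-5t_0$.

\textbf{Step 1: Only one deployment matters.}
A deployment announced at $\tau>t_0$ is still in its notice stage at time $t$, or has been cancelled. Among those announced at $\tau\le t_0$, only the last can interrupt reading after step $t_0$, and it has $\ell\le t_0$.

Let $\sigma$ be the first step in $(t_0,t]$ at which a crew containing account $i$ begins a work block, with $\sigma=\infty$ if there is none. If $\sigma\le t$, let $\calF$ be the history before step $\sigma$. Let $\nu$ be the number of steps read by then, $x\in C$ the bookmark, and $n=t'-\nu$. Let $k$ be the number of blocks from $\sigma$ on that are completed by time $t$ with no new edge, and put $k'=(k-1)_+$.

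Suppose that the account is never closed. If $\sigma=\infty$, it fails to read in at most $3t_0$ of the first $t$ steps: the first $t_0$, the rest of one transfer or block, and one recall. If $\sigma\le t$, it fails to read in at most $t_0+\ell+(k+1)\ell+\ell\le5t_0+k'\ell$ steps. Define
\[
Y=\begin{cases}R\big(\nu+(n-k'\ell)_+\big)&\text{if $\sigma\le t$ and $n>0$},\\ R(t')&\text{otherwise.}\end{cases}
\]
An account that is never closed thus collects at least $Y$ by reading. Let $Z$ be its share of the crew's reward in the $k$ blocks, with $Z=0$ if $\sigma=\infty$. Since $Y\le R(t)$ and $R(t)$ is a function of the tape,
\begin{equation}\label{eq:credit}
\E[\text{credit}]\ \ge\ \E[Y+Z]-\theta V_t(s_1).
\end{equation}

In Steps 2--4 we condition on $\calF$, assume $\sigma\le t$ and $n>0$, and show that
\begin{equation}\label{eq:core}
\E\big[Z+V_{n-k'\ell}(x)\big]\ \ge\ (1-\varepsilon)V_n(x).
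\end{equation}
Let $\xi$ be the probability that the baseline started at $x$ leaves $C$ within $n$ steps.

\textbf{Step 2: The reward of the crew.}
Consider a block that has begun and is due to end by time $t$. A crew system $j$ with $u_j>0$ starts the block in its end component. By (S2), its reward in the block, counted as zero if it traverses a new edge, has mean at least $u_j\ell$. If we let all systems run to the end of the block, the event that no other system traverses a new edge is independent of the trajectory of $j$. Hence the expected reward of $j$ on the event that the block has no new edge is at least $u_j\ell$ times the probability of that event. This also holds when $u_j=0$. Averaging over the crew and summing over blocks gives $\E Z\ge(v+\Delta)\ell\,\E k$.

\textbf{Step 3: The baseline is unlikely to leave $C$.}
Suppose $\xi\le\Delta$. By (S1), any window of at most $\ell$ consecutive steps among the first $n$ baseline steps from $x$ has expected reward at most $(v+\xi)\ell$. So $V_n(x)-V_{n-k'\ell}(x)\le(v+\Delta)\ell k'$, and \eqref{eq:core} follows from Step~2.

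\textbf{Step 4: The baseline is likely to leave $C$.}
Suppose $\xi>\Delta$. Let $q$ be the largest probability, over starting states in $C$, that the baseline leaves $C$ within $\ell$ steps. Then $\Delta<\xi\le\lceil n/\ell\rceil q$, and therefore $\min\{1,\ell/n\}\le2/\lceil n/\ell\rceil\le2q/\Delta$.

By (S1), from any state of $C$ a holdout leaves $C$ within $2\ell$ steps with probability at least $q/2$. Leaving $C$ reveals a new edge. The holdouts are independent, so $\Prob(k\ge2j)\le e^{-mqj/2}$ and
\[
\E k'=\sum_{j\ge2}\Prob(k\ge j)\le\frac2{e^{mq/2}-1}\le\frac4{mq}.
\]
We have $V_{n-k'\ell}(x)\ge(1-Sk'\min\{1,\ell/n\})V_n(x)$. For $\ell\le n$ this is Lem.~\ref{lem:delay}, and for $\ell>n$ it holds because $k'$ is an integer. The expected relative loss is thus at most $S\cdot\frac4{mq}\cdot\frac{2q}\Delta\le\varepsilon$ by (S3), which proves \eqref{eq:core}.

\textbf{Step 5: Conclusion.}
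Given $\calF$, the unread part of the tape is a baseline trajectory from $x$. It is independent of $k$, because the tape is not read during the work stage. So \eqref{eq:core} gives $\E[Y+Z]\ge(1-\varepsilon)\E R(t')=(1-\varepsilon)V_{t'}(s_1)$. By Lem.~\ref{lem:delay}, $V_{t'}(s_1)\ge(1-5S/K)V_t(s_1)\ge(1-\varepsilon)V_t(s_1)$. Substituting into \eqref{eq:credit} completes the proof.
\end{proof}

\subsection{The \canary{} Algorithm}\label{sec:canary}

It remains to find the MEC of each baseline class while closing few accounts. A scout can never tell a trap from a region with a very slow exit. We therefore leave scouts in apparent traps permanently, where they keep looking for an exit. Set
\[
\varepsilon=\alpha/8,\qquad\beta=\alpha/4,\qquad\delta=\min\{\alpha/8,1/N\},\qquad\eta=\delta/(2NS^2A).
\]

\paragraph{Lotteries.}
Each account has a counter, initially $0$. An open account is \emph{eligible} if its counter is at most $\beta$. A \emph{lottery} among $n\ge1/\beta$ eligible accounts closes one of them uniformly at random and adds $1/n$ to all their counters. No counter ever exceeds $2\beta$, and the counters sum to the number of lotteries held.

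\paragraph{Scouts.}
A \emph{post} is an end component of $G$ with one resident scout, which plays uniformly among the actions of the post. A MEC of $G$ is \emph{occupied} if it contains a post. Let $U$ be the set of states of the unoccupied MECs. Let $W\supseteq U$ be the largest set such that every state of $W$ has a $G$-path to $U$ using only pairs whose $G$-successors all lie in $W$. There are two kinds of \emph{errand}, and at most one errand is in progress at a time.
\begin{itemize}[leftmargin=5mm,itemsep=1pt]
\item \emph{Recruitment.} Hold a lottery among the eligible accounts with bookmarks in $W$. The released system becomes a scout. It plays uniformly among the actions whose $G$-successors lie in $W$ until it reaches $U$. The MEC that it reaches becomes its post.
\item \emph{Patrol.} Take the next pair, in a fixed cyclic order, that lies in an occupied MEC. A resident of that MEC plays uniformly among the actions of the MEC until it has played this pair and then returned to a state of its post.
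\end{itemize}
When a new edge appears on any system, the scout on an errand is dismissed. So is the resident of any post containing the pair at which the edge appeared. Dismissed scouts become idle, and their posts are deleted.

\paragraph{Certificates.}
Let $C$ be a class of $G$, with MEC $E$ in $G$. A \emph{certificate} of length $\ell$ for $C$ consists of real numbers $u,v$ and an $\ell$-step Markov policy such that the following hold in every MDP of $\calM$.
\begin{enumerate}[label=(C\arabic*),leftmargin=11mm,itemsep=1pt]
\item The policy earns $u$ on $E$. No policy that stays in $E$ has expected $\ell$-step reward above $(u+1/N)\ell$ from a state of $\calS(E)$.
\item (S1) holds, and $V_\ell(x)\ge(v-1/N)\ell$ for all $x\in C$.
\item Each pair of $E$ produces a new edge with probability at most $\eta$. For all $x,y\in\calS(E)$, uniform play on $E$ from $y$ reaches $x$ within $\ell$ steps, without a new edge, with probability at least $1-\eta$.
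\end{enumerate}

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\textwidth}\small
\textbf{Input:} $\calS,\calA,s_1,\pi_b,N,\alpha$.

\textbf{Whenever no errand is in progress:}
\begin{enumerate}[leftmargin=6mm,itemsep=1pt]
\item If no deployment is under way and at least $1/\beta$ eligible accounts have bookmarks in $W$, start a recruitment and skip lines 2 and 3.
\item Suppose that no deployment is under way, every open account has its bookmark in a class of $G$, and all classes in occupied MECs have certificates of a common length $\ell$ that is at most the current time. Then announce a deployment. Form a group for each such class that has $\Delta:=u-v>0$ and at least $m+1/\beta$ eligible accounts, where $m=\lceil8S/(\varepsilon\Delta)\rceil$. Of these accounts, $m$ are holdouts and the rest form the crew. The list of groups may be empty.
\item If there is a post, start a patrol.
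\end{enumerate}
\end{minipage}}
\caption{The \canary{} algorithm.}\label{fig:canary}
\end{figure}

Fig.~\ref{fig:canary} gives the schedule. Its deployments have no transfer stage, and work always follows an uncancelled notice. Each crew works with the policy of its certificate. If crew systems traverse new edges in the last work step, we call the lowest-numbered one the \emph{casualty}. The account that the casualty draws in the recall is closed. This is a lottery among its crew, and the counters are updated accordingly. The other crew systems walk to their bookmarks by uniform play on $E$, with $E$ and $G$ as they were at the announcement. An \emph{accident} occurs if a second crew system traverses a new edge in the last work step, or if a walk leaves $G$ or takes more than $\ell$ steps. The accounts concerned are closed.

\subsection{Regret Guarantees}

We first show that the scouts find what is needed at a bounded cost.

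\begin{lemma}\label{lem:scouts}
There are at most $3S^2A$ lotteries and at most $S^2A$ deployments. Almost surely, $G$ and the posts are eventually constant, and for their final values:
\begin{enumerate}[label=(\roman*),leftmargin=8mm,itemsep=1pt]
\item every pair of an occupied MEC is sampled infinitely often by scouts and has all its edges in $G$;
\item every true MEC $E^\star$ either satisfies $\calS(E^\star)\subseteq W$ or is an occupied MEC of $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
A post remains an end component of $G$ until it is deleted. A new post is a MEC that contains no other post. Hence the posts have disjoint state sets, and each new edge causes at most two dismissals. At most $S$ scouts are in service at any time, since a recruit travels only when $U\neq\emptyset$. Each casualty reveals a new edge. The number of lotteries is therefore at most $3(S^2A-SA)+S\le3S^2A$. A deployment ends only after a new edge, which bounds the number of deployments.

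After the last new edge, every errand ends almost surely, because the elements of $G$ other than loops have positive probability. There are finitely many recruitments, so the posts stabilize and the patrols cycle forever. This gives (i). In particular, occupied MECs are true end components, and the classes of $G$ inside them are true classes.

For (ii), consider the graph on $\calS(E^\star)$ formed by the $G$-successors of the pairs of $E^\star$. Each bottom strongly connected component $B$ of this graph, with its pairs in $E^\star$, is an end component of $G$. If all these components lie in $U$, then $U\cup\calS(E^\star)$ has the property defining $W$, so $\calS(E^\star)\subseteq W$. Otherwise some $B$ lies in an occupied MEC $E'$. By (i), $B$ is closed under the true edges of $E^\star$. Strong connectivity gives $B=\calS(E^\star)$, so $E^\star\subseteq E'$. Since $E'$ is a true end component, $E'=E^\star$.
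\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:size}(a)]
\textbf{Step 1: The conservative condition.}
Condition on lists in $\calE$. Every work stage is then sound. Condition also on the tapes. An account is closed by a lottery with probability equal to the mean of its final counter, which is at most $2\beta$. By (C3) and \eqref{eq:simul}, each deployment has an accident with probability at most $2N\eta$. So the probability of any accident is at most $\delta$. Lem.~\ref{lem:safe} applies with $\theta=2\beta+\delta$. Rewards are nonnegative and none is credited twice, so
\[
J_t\ge(1-\delta)(1-2\varepsilon-2\beta-\delta)V_t(s_1)\ge(1-\alpha)V_t(s_1).
\]

\textbf{Step 2: Some deployment lasts forever.}
From now on we work on the event that $\calE$ holds and no accident occurs, which has probability at least $1-2/N$. We ignore null sets. Let $C_i$ be the true class that absorbs tape $i$. If account $i$ reads forever, it traverses every baseline edge of $C_i$. Then $C_i$ is a class of the final $G$ and eventually contains the bookmark.

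Let $C$ be a class in an occupied MEC $E$ of the final $G$. Take $u=g(E)-\frac1{2N}$ and $v=g_b(C)+\frac1{2N}$. By (F1) and Lem.~\ref{lem:scouts}(i), for every large $\ell$ the inequalities (C1)--(C3) hold strictly in $M$, with an optimal $\ell$-step policy of $E$. The confidence widths on $E$ tend to zero, so for a fixed large $\ell$ they eventually hold throughout $\calM$.

If every deployment ended, line 2 would therefore announce another one after the last new edge, and that one could not end. So there is a final deployment that lasts forever. At its announcement, $G$ and the posts are final and line 1 does not apply. Every open account $i$ then has its bookmark in a class $C$ of $G$, and $C=C_i$. If the MEC of $C$ is occupied, this holds because $C$ is a true class. Otherwise it holds because the account reads forever and never leaves $C$.

\textbf{Step 3: Counting the loss.}
We have $N\grev=\E\sum_ig(E(C_i))$, where $E(C_i)$ is the true MEC. We compare each term with the long-run average reward of the system serving account $i$. At the final announcement:
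\begin{itemize}[leftmargin=5mm,itemsep=1pt]
\item at most $3S^2A$ accounts are closed;
\item at most $3S^2A/\beta$ open accounts are not eligible;
\item fewer than $1/\beta$ eligible accounts have bookmarks in $W$.
\end{itemize}
Each of these accounts loses at most $1$ per step.

For every other account, Lem.~\ref{lem:scouts}(ii) shows that its class $C$ has a certificate on the true MEC $E$. By (C1) and (C2), $g(E)\le u+1/N$ and $g_b(C)\ge v-1/N$. A crew system earns at least $u$ per step in the long run, by the strong law for bounded martingale differences. A reading account earns $g_b(C)\ge g(E)-\Delta-2/N$. In a class with $\Delta>0$, at most $m+1/\beta$ eligible accounts are reading, and $(m+1/\beta)\Delta\le8S/\varepsilon+1+1/\beta$. There are at most $S$ classes, so the total loss per step is at most
\[
3S^2A+\frac{3S^2A+1}\beta+2+S\Big(\frac{8S}\varepsilon+1+\frac1\beta\Big)\le\frac{90S^2A}\alpha .
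\]
The excluded event adds at most $2$ in expectation. Fatou's lemma gives the result.
\end{proof}

\section{Conclusion}

Conservative exploration does not require an environment that forgives mistakes, provided that the learner controls enough systems. In the large-population limit, the constraint costs exactly as much as keeping the ability to return. A population of order $S^2A/\alpha$ is necessary and sufficient to come within a small constant of the best reversible gain in every MDP.

The conservative condition holds at every finite time, but Thm.~\ref{thm:size} concerns the long-run gain. Its $o(T)$ term depends on $M$ and can be very large, and we have not tried to make the algorithms computationally efficient. The lower bound uses order $S$ widely separated time scales, so fewer systems may suffice at moderate horizons. The exact large-population limit for a transient initial state is also open.

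\appendix

\section{The Large-Population Limit}\label{app:limit}

We prove Thm.~\ref{thm:limit}(b). We first describe the policies in \eqref{eq:galpha} by the MECs in which they end.

\begin{lemma}\label{lem:mec}
Let $\pi$ be feasible in \eqref{eq:galpha}, with objective value $g$. Let $\lambda_E$ be the probability that $\pi$ eventually plays only pairs of the true MEC $E$. Then $\Prob^\pi(s_t\in\calS(E))\to\lambda_E$, and
\[
\sum_E\lambda_E\,\varphi(E)\ge1-\alpha,\qquad\sum_E\lambda_E\,g(E)\ge g .
\]
\end{lemma}
\begin{proof}
By (F2), the $\lambda_E$ sum to one. This gives the convergence and the first inequality. Define $h$ on each MEC by (F1), and as zero elsewhere. For a pair in a MEC $E$, we have $r(s,a)\le g(E)+h(s)-p(\cdot|s,a)^{\mathsf T}h$. The probability of playing a pair outside all MECs at time $t$ tends to zero. Taking expectations and averaging over time gives the second inequality.
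\end{proof}

\paragraph{The learner.}
Let $\varepsilon=\delta=1/\ln N$, $\ell=\lceil\ln N\rceil$, $m=\lceil\sqrt N\rceil$ and $n=N-2m$. For large $N$ we have $6\varepsilon\le\alpha$, $\ell\ge S$, $8S/\varepsilon^2\le m\le\varepsilon N$ and $n\ge1/\varepsilon$. If $N=1$ or one of these fails, $\alg_N$ plays the baseline.

At the start, close $m$ uniformly chosen accounts. Their systems act as scouts, play uniformly random actions for $\ell$ steps, and then become idle. After step $\ell$, check that $s_1$ lies in a class $C$ of $G$, in which case all bookmarks lie in $C$. Check also that the hitting condition of (S1) holds throughout $\calM$. Let $v$ be the supremum of $V_\ell(x)/\ell$ over $x\in C$ and over $\calM$.

Call a MEC $E$ of $G$ \emph{known} if each of its pairs produces a new edge with probability at most $\varepsilon$ throughout $\calM$. For a known $E$, define two numbers.
\begin{itemize}[leftmargin=5mm,itemsep=1pt]
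\item Choose a deterministic $\ell$-step Markov policy that stays in $E$ and maximizes the amount it earns on $E$ throughout $\calM$. Let $u(E)$ be the positive part of this amount.
\item Let $w(E)$ be the largest number with the following property. For each $x\in C$, some deterministic $\ell$-step Markov policy reaches $x$ from every state of $\calS(E)$ with probability at least $w(E)$, throughout $\calM$.
\end{itemize}
Extend $u$ and $w$ to states, with value $0$ outside the known MECs.

A \emph{transfer policy} is a randomized $\ell$-step policy that depends only on past states and actions. Let $y$ be its final state. It is \emph{admissible} if $\E w(y)\ge1-\alpha+6\varepsilon$ from every state of $C$ and throughout $\calM$. Its \emph{value} is the infimum of $\E u(y)$ over the same states and MDPs. Choose an admissible policy whose value $\bar u$ is within $\varepsilon$ of the supremum. If a check fails, no policy is admissible, or $\bar u<v+2\varepsilon$, all open accounts read forever.

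Otherwise announce one deployment, with $m$ holdouts and a crew of $n$. The crew systems run the transfer policy independently and end at states $y_1,\dots,y_n$. The work stage takes place if no new edge has appeared and $\frac1n\sum_ju(y_j)\ge v+\varepsilon$. Systems in known MECs use the policies chosen above for work and for recall, and the others play $\pi_b$. There is no second deployment.

\paragraph{The conservative condition.}
Condition on lists in $\calE$. The work stage is sound with $\Delta=\varepsilon$. Condition also on the tapes. An account is closed at the start with probability at most $\varepsilon$. A crew system that traverses no new edge during work fails in the recall with probability at most $1-w(y_j)$, whichever bookmark it draws. By \eqref{eq:simul}, the expected number of systems in known MECs that traverse a new edge during work is at most $1+n\varepsilon$. The permutation is uniform, so a crew account is closed with probability at most $(\alpha-6\varepsilon)+(1/n+\varepsilon)\le\alpha-4\varepsilon$. Lem.~\ref{lem:safe} applies with $\theta=\alpha-3\varepsilon$ and gives
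\[
J_t\ge(1-\varepsilon)(1-\alpha+\varepsilon)V_t(s_1)\ge(1-\alpha)V_t(s_1).
\]

\paragraph{The gain.}
Fix $M$ with $s_1$ recurrent and let $N\to\infty$. Constants may depend on $M$. A scout traverses any given edge from a reachable state within $S$ steps with positive probability. So, with probability $1-o(1)$, the event $\calE$ holds, $G$ contains all such edges, and every reachable pair has $\Omega(\sqrt N)$ scout samples. We work on this event.

No new edge can appear later. Among the reachable states, the classes and MECs of $G$ are the true ones. The MDPs of $\calM$ differ from $M$ by $O(N^{-1/5})$ on reachable pairs. Hence all $\ell$-step probabilities and expected rewards from reachable states differ by $O(\ell^2N^{-1/5})=o(\varepsilon)$. For large $N$ the checks pass and all reachable MECs are known. Any $x\in C$ and $s_1$ can be reached from each other almost surely, so $\varphi$ is also the largest probability of reaching $x$. Together with (F1), this gives
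\[
v=g_b+o(1),\qquad u(E)\ge g(E)-o(1),\qquad w(E)\ge\varphi(E)-o(1).
\]

Fix $\zeta>0$ and a policy $\pi$ as in Lem.~\ref{lem:mec}. We may replace $\pi$ by a Markov policy with the same state marginals \citep[Sec.~5.5]{puterman1994}. Consider the following transfer policy. With probability $\zeta$ it plays the baseline. Otherwise it plays the baseline until it reaches $s_1$, and then plays $\pi$. By Lem.~\ref{lem:mec}, it has $\E w(y)\ge1-(1-\zeta)\alpha-o(1)$, so it is admissible for large $N$. The same lemma gives $\bar u\ge(1-\zeta)g-o(1)$.

If $\bar u<v+2\varepsilon$, the open accounts read forever and earn $g_b\ge(1-\zeta)g-o(1)$ per step. Otherwise Hoeffding's inequality gives $\frac1n\sum_ju(y_j)\ge\bar u-\varepsilon$ with probability $1-o(1)$. Work then starts after $(K+1)\ell=O(\ln^2N)$ steps and never ends. The crew is a $1-o(1)$ fraction of the population and earns on average at least $(\bar u-\varepsilon)\ell$ per block. In both cases $J_T/T\ge(1-\zeta)g-o(1)$, uniformly over $T\ge(\ln N)^3$. Let $\zeta\to0$ and take the supremum over $\pi$. \qed

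\paragraph{The limit $\alpha\to0$.}
Let $E$ be the true MEC containing the recurrent state $s_1$. Since $\varphi=1$ on $\calS(E)$, we have $g_\alpha\ge g(E)=\grev$. Consider the pairs all of whose successors have $\varphi=1$, at the states that can be reached from $s_1$ through such pairs. They form an end component containing $E$, so they form $E$ itself. Hence there is $c>0$ such that $p(\cdot|s,a)^{\mathsf T}\varphi\le1-c$ whenever $s\in\calS(E)$ and $(s,a)\notin E$. As $\varphi(s_t)$ is a supermartingale, a feasible policy ever plays a pair outside $E$ with probability at most $\alpha/c$. Lem.~\ref{lem:mec} gives $g_\alpha\le\grev+\alpha/c$.

\section{Lower Bound on the Number of Systems}\label{app:lower}

We prove Thm.~\ref{thm:size}(b). The idea is to make the learner test the same $\Theta(SA)$ pairs $\Theta(S)$ times. In each round the pairs turn out to lead, rarely, to a new region, and the learner loses systems while looking for a pair that does not. Much later a way back from that region appears, but only for systems that took the right turn on entering it. The pairs are then reversible again, and the next round takes place on a slower time scale.

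\paragraph{The instances.}
Let $n=\lfloor(S-2)/4\rfloor$, so that $n\ge\max\{3,S/6\}$. Let $F=n(A-1)$ and
\[
\kappa=\min\Big\{1,\frac{nF}{20\alpha N}\Big\}\ \ge\ \min\Big\{1,\frac{S^2A}{1440\,\alpha N}\Big\}.
\]
Note that $\kappa N\ge1$. The baseline plays action $0$. We use the following $4n+2$ states, and any others are unreachable.
\begin{itemize}[leftmargin=5mm,itemsep=1pt]
\item The state $\ominus$ is absorbing with reward $0$. From $s_1$, every action has reward $0$ and leads to $c_1$ with probability $\kappa$, and to $\ominus$ otherwise.
\item At the states $c_1,\dots,c_n$, action $0$ has reward $1/2$ and moves to the next of these states in cyclic order. The other $F$ pairs at these states are called \emph{levers}. A lever has reward $1$ and stays in place, except for the small \emph{leaks} added below.
\item For $j=1,\dots,n$, the states $y_j,z_j^0,z_j^1$ have reward $1$. At $y_j$, action $0$ leads to $z_j^0$ and the other actions lead to $z_j^1$. A state $z_j^b$ is absorbing unless it is \emph{opened}, in which case every action returns to $c_1$ with a small positive probability. The absorbing states $z_j^b$ are the \emph{traps}.
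\end{itemize}
Let $M_0$ have no leaks and no opened states. Given $M_{j-1}$ and $0<q_j\le1/(8n^2)$, obtain $M_j'$ by letting every lever leak to $y_j$ with probability $q_j$, taken from its self-loop. Let $M_j^e$ be the same as $M_j'$, except that lever $e$ does not leak to $y_j$. Obtain $M_j$ from $M_j'$ by opening one of $z_j^0,z_j^1$. In any of these MDPs, let $B$ be the number of systems that enter $c_1$ at the first step, and let $X$ be the number that ever enter a trap.

Fix an $\alpha$-conservative learner. Suppose, for a contradiction, that $\overline g>\grev-\kappa/16$ in every MDP.

\paragraph{Step 1: Few systems may be trapped.}
We claim that $\E X\le\alpha\kappa N$ in each of the MDPs above. Perturb the MDP so that every lever and every trap leads to $\ominus$ with a small probability $q$. The baseline still has gain $\kappa/2$. Almost surely, each system now pulls levers finitely often and spends finitely many steps at the states $y_j,z_j^b$. Its long-run average reward is at most $1/2$. It is $0$ if the system goes to $\ominus$ at the first step or ever enters a trap. Let $X_t$ count the systems that enter a trap by time $t$. Then \eqref{eq:cons} gives $(1-\alpha)\kappa N/2\le(\kappa N-\E X_t)/2$. Let $q\to0$ using continuity, and then let $t\to\infty$.

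\paragraph{Step 2: In $M_j^e$, lever $e$ is pulled infinitely often with probability at least $1/8$.}
The true MEC of the baseline cycle contains $e$, together with the routes through $y_i$ and the opened $z_i^b$ for $i<j$. Consider the policy that pulls $e$ and returns to it after every leak. It receives reward $1/2$ in at most $n$ steps per leak and reward $1$ otherwise. The total leak probability is at most $1/(8n)$, so its gain is at least $15/16$. Hence $\grev\ge15\kappa/16$ and $\overline g\ge7\kappa/8$.

Let $I$ be the event that $e$ is pulled infinitely often. Every other lever is pulled finitely often almost surely, because a leak to $y_j$ is permanent. Outside $I$, each system that is not trapped thus has long-run average reward at most $1/2$. By the reverse Fatou lemma, Step~1 and $\alpha\le1/4$,
\[
\tfrac78\kappa N\le N\overline g\le\tfrac12\,\E[B+X+B\mathbf 1_I]\le\tfrac58\kappa N+\tfrac12\,\E[B\mathbf 1_I].
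\]
So $\E[B\mathbf 1_I]\ge\kappa N/2$. Since $\kappa N\ge1$, we have $\E B^2\le2(\kappa N)^2$. The Cauchy--Schwarz inequality gives $\Prob(I)\ge1/8$.

\paragraph{Step 3: Each round traps more than $F/20$ systems in expectation.}
Couple the runs in $M_j^e$ and $M_j'$ so that they agree until $e$ first leaks to $y_j$ in $M_j'$. Each pull of $e$ triggers this with probability $q_j$, so it happens almost surely on $I$. Hence in $M_j'$, for every lever $e$, some system enters $y_j$ through $e$ with probability at least $1/8$. A system enters $y_j$ at most once in $M_j'$, so at least $F/8$ systems do so in expectation. There are therefore a time $t_j$ and an index $b_j\in\{0,1\}$ such that, in $M_j'$,
\begin{equation}\label{eq:round}
\E\big[\text{number of systems at $z_j^{b_j}$ at time $t_j$}\big]>F/20 .
\end{equation}
Define $M_j$ by opening the other state, $z_j^{1-b_j}$.

\paragraph{Step 4: The losses add up.}
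Inequality \eqref{eq:round} is strict and concerns a finite time, so by continuity it survives all sufficiently small changes to the MDP. In round $j$, first choose $q_j$ small enough to preserve \eqref{eq:round} for all earlier rounds. Then choose the return probability of the opened state small enough to preserve it for all rounds up to $j$. In $M_n$, the states $z_1^{b_1},\dots,z_n^{b_n}$ are distinct traps. Thus $\E X>nF/20\ge\alpha\kappa N$, which contradicts Step~1. \qed

\end{document}
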